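# Maximal flow with prescribed proportions at the source: a proof by averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Koene proved that if the source of a capacitated network must divide its output over $p$ arcs in given proportions, and no other node has such a requirement, then a maximal flow can be found by solving at most $\frac12p(p-1)+1$ pure maximal flow problems. A short proof is given here, with the bound $p$. It rests on the fact that a set with a member below its mean also has a member above its mean. Linear bounds are already known, but the present proof needs neither submodularity nor a nesting theorem for minimal cuts. The same tools yield Koene's optimality criterion and the bound for his original procedure.

## 1. Introduction

A refinery turns crude oil into several products in fixed proportions. A node which divides its flow in this way is called a processing node. Koene [9] studied networks in which the source is the only such node. He characterized the maximal flows by means of augmenting paths. He also gave a procedure which finds one by solving at most $\frac12p(p-1)+1$ pure (that is, ordinary) maximal flow problems and then reducing the flow along chains. Here $p$ is the number of arcs leaving the source.

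The problem belongs to the family of flow sharing problems [1, 7, 10]. It was also treated by Itai and Rodeh [8], and the parametric algorithm of Gallo, Grigoriadis and Tarjan [5] solves it within the time bound of one preflow computation.

The simplest earlier argument that I know for a linear number of flow problems uses the Newton–Dinkelbach method [2]. It computes minimal cuts in a sequence of networks with decreasing source capacities. Submodularity of the cut capacity and an uncrossing argument show that these cuts are nested (Topkis [11], see also [6]), and a further step shows that the nesting is strict.

In this paper a single flow is rearranged within fixed capacities, and minimality of a cut is never used. The sets that occur are nested because flow cannot cross a saturated boundary, and they shrink strictly because of the fact about means. The only result quoted is the decomposition of a flow into chains and cycles.

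The rearrangement step, the Construction Rule and the lowering of a threshold to a mean are Koene's. Splitting a problem at a mean also occurs in Fujishige's decomposition algorithm [4]. The simplification comes from treating all undersupplied nodes together and taking the mean over the set they can reach. What is offered is this proof, not a better running time.

Chapter 2 fixes the model and Chapter 3 treats the optimality criterion. Chapter 4 proves the bound $p$ and then, separately, the bound for Koene's own procedure.

## 2. Problem statement, definitions, assumptions

Let $G=(N,A)$ be a finite directed graph with source $s$, sink $t$ and finite capacities $c_{ij}\ge0$. No arc enters $s$. The heads of the $p\ge1$ arcs leaving $s$ are called *entries* and form the set $A(s)$.

A *pure flow* is a vector $x$ with $0\le x_{ij}\le c_{ij}$ which is conserved at every node other than $s$ and $t$. Its value is $f=\sum_i x_{si}$. Given proportions $\alpha_i$, a pure flow is *feasible* if

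$$x_{si}=\alpha_i f\qquad (i\in A(s)).$$

Problem P asks for a feasible flow of maximal value $f^*$. As in [9], two assumptions hold throughout.

1. All $\alpha_i$ are positive and their sum is 1.
2. $c_{si}=\alpha_iC$ for all entries $i$, with a common constant $C$.

Neither loses generality. An arc with $\alpha_i=0$ can be deleted, and with $C=\min_i c_{si}/\alpha_i$ no feasible flow uses more than $\alpha_iC$ on $(s,i)$. An arc $(s,t)$, if present, is replaced by two arcs in series of the same capacity, so that $t$ is not an entry.

The following notions refer to a given pure flow $x$. The *level* of entry $i$ is $\ell_i=x_{si}/\alpha_i$, so $x$ is feasible exactly when all levels are equal. For a set $X$ of nodes containing an entry put

$$\alpha(X)=\sum_{i\in X\cap A(s)}\alpha_i,\qquad m(X)=\frac1{\alpha(X)}\sum_{i\in X\cap A(s)}\alpha_i\ell_i .$$

Thus $m(X)$ is the weighted *mean level* in $X$.

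The *residual network* has node set $N-\{s\}$. Each arc $(i,j)$ with $i\neq s$ contributes an arc $(i,j)$ of capacity $c_{ij}-x_{ij}$ and an arc $(j,i)$ of capacity $x_{ij}$. Arcs of capacity zero are omitted.

For a set $U$ of entries, $X(U)$ is the set of nodes reachable from $U$ in the residual network, including $U$ itself. A set $X\subseteq N-\{s,t\}$ is *closed* if no residual arc leaves it. In particular, $X(U)$ is closed whenever it does not contain $t$. An *augmenting path* is an arc $(s,i)$ with $x_{si}<c_{si}$, followed by a residual path from $i$ to $t$.

## 3. Optimality criterion

The arguments of this chapter are essentially those of [9]. For $X\subseteq N-\{s,t\}$ write $\bar X=N-\{s\}-X$, and let $c(X)$ be the total capacity of the arcs from $X$ to $\bar X$.

**Lemma 1.** *If $X$ contains an entry and is closed for some pure flow, then for that flow*

$$m(X)=c(X)/\alpha(X)\ \ge\ f^*.$$

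*Proof.* For any pure flow, conservation in $X$ gives

$$\alpha(X)\,m(X)=(\text{flow from }X\text{ to }\bar X)-(\text{flow from }\bar X\text{ to }X)\le c(X).$$

Equality holds if $X$ is closed. For an optimal flow of P the left side is $\alpha(X)f^*$. ∎

**Theorem 1** (Koene). *Under assumptions 1 and 2, a feasible flow is maximal if and only if there is an entry $i$ such that no augmenting path starts with $(s,i)$. The value is then $C$ if $(s,i)$ is saturated, and otherwise it is $c(X)/\alpha(X)$ with $X=X(\{i\})$.*

*Proof.* Let $i$ be such an entry. All levels equal the flow value $f$. If $(s,i)$ is saturated, then $f=C\ge f^*$. If not, $X$ is closed, and Lemma 1 gives $f=m(X)=c(X)/\alpha(X)\ge f^*$.

Conversely, suppose that each arc $(s,i)$ starts an augmenting path. Let $\varepsilon>0$ be the least spare capacity on these paths, and send $\alpha_i\varepsilon$ along the $i$-th one. Since $\sum\alpha_i=1$, the result is a feasible flow of value $f+\varepsilon$. ∎

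## 4. Solution procedure

Two operations are used. The first makes a pure flow feasible. It relies on the fact that a pure flow is a sum of nonnegative flows along chains (directed paths) from $s$ to $t$ and along directed cycles [3]. Since no arc enters $s$, each chain contains exactly one arc $(s,i)$ and no cycle contains any.

**Construction Rule.** Let $\ell$ be the lowest level. For each entry with $\ell_i>\ell$, multiply the flows on the chains starting with $(s,i)$ by $\ell/\ell_i$.

The result is a feasible flow of value $\ell$. It is therefore enough to find a pure flow whose levels are all at least $f^*$.

The second operation moves levels towards a threshold $\lambda\in[0,C]$. An entry is *low* if its level is below $\lambda$, and *high* if its level is above $\lambda$. Let $R$ be the set of low entries, $T$ the set of high entries and $S$ the set of the others. These sets always refer to the current $x$ and $\lambda$.

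**Max Flow $(U,V)$.** Here $U\subseteq R\cup S$ and $V\subseteq S\cup T$ are disjoint. Add to the residual network a source $s'$, a sink $t'$ and the arcs

- $(s',i)$ of capacity $\alpha_i\lambda-x_{si}$, for $i\in U$;
- $(j,t')$ of capacity $x_{sj}-\alpha_j\lambda$, for $j\in V$;
- $(t,t')$ of unlimited capacity.

Find a maximal flow from $s'$ to $t'$ and superimpose it on $x$. Flow on $(s',i)$ is added to $x_{si}$, and flow on $(j,t')$ is subtracted from $x_{sj}$.

This is one pure maximal flow problem, and it yields a new pure flow. Levels in $U\cup V$ move towards $\lambda$ without passing it, and the other levels do not change.

**Lemma 2.** *After Max Flow $(U,V)$:*

*(a) no residual path leads from a low entry of $U$ to $t$ or to a high entry of $V$;*

*(b) every set $X\supseteq U$ which was closed before is still closed.*

*Proof.* (a) Such a path would allow more flow from $s'$ to $t'$.

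(b) No arc of the auxiliary network enters $\bar X$, so by conservation no auxiliary flow leaves $\bar X$. Hence $x$ is unchanged on all arcs between $X$ and $\bar X$. ∎

### Solution Procedure

1. Put $x=0$ and $\lambda=C$.
2. If $R=\emptyset$, apply the Construction Rule and stop.
3. Perform Max Flow $(R,T)$.
4. If $R$ is still nonempty, put $X=X(R)$ and then $\lambda=m(X)$. In either case go to 2.

### Justification

**Theorem 2.** *Under assumptions 1 and 2, this procedure finds an optimal solution of P by solving at most $p$ pure maximal flow problems.*

*Proof.* By Lemma 2(a), the set $X$ formed in step 4 contains neither $t$ nor a high entry. So it is closed, and replacing $\lambda$ by $m(X)$ does not raise $\lambda$ and makes no new entry low. After this update,

$$X\text{ is closed},\qquad R\subseteq X,\qquad \lambda=m(X). \tag{1}$$

Since $C\ge f^*$, Lemma 1 shows that $\lambda\ge f^*$ throughout. When the procedure stops all levels are at least $\lambda$, so the output is optimal.

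The count uses the following property of a mean:

$$\text{if (1) holds and }R\neq\emptyset\text{, then }X\text{ contains a high entry as well as a low one.} \tag{2}$$

Every execution of step 3 except the first starts with (1) and $R\ne\emptyset$. By (2), $X$ then contains at least two entries. Afterwards (1) still holds: no entry has become low, and $X$ is still closed by Lemma 2(b), so its mean level is still $c(X)/\alpha(X)$.

If $R$ is still nonempty, then by (2) $X$ still contains a high entry. The next set $X(R)$ lies within the closed set $X$, and by Lemma 2(a) it misses that entry.

Hence the second, third, … executions of step 3 start with strictly decreasing numbers of entries in $X$, all between $2$ and $p$. There are at most $p-1$ such executions. ∎

Since $\frac12p(p-1)+1-p=\frac12(p-1)(p-2)\ge0$, this proves Koene's bound for every $p$.

### Koene's procedure

Theorem 3 of [9] is worded for a particular procedure, which treats the low entries one at a time. Lemmas 1 and 2 cover that wording as well. In the present notation the procedure reads as follows.

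- **K1.** Find a pure flow of maximal value $F$ and put $\lambda=F$.
- **K2.** If $R=\emptyset$, apply the Construction Rule and stop. Otherwise select $r\in R$ of highest level and perform Max Flow $(\{r\},T)$.
- **K3.** As long as $r$ is low, repeat this *pass*: put $V=S$, then put $\lambda=m(V\cup\{r\})$, and perform Max Flow $(\{r\},V)$. When $r$ is no longer low, go to K2.

As $F$ is maximal, the arc $(t,t')$ is never used and the value of $x$ stays $F$. In particular, a pass with $V=\emptyset$ only lowers $\lambda$ to $\ell_r$ and requires no flow problem.

**Theorem 3** (Koene). *Under assumptions 1 and 2, procedure K1–K3 finds an optimal solution of P by solving at most $\frac12p(p-1)+1$ pure maximal flow problems.*

*Proof.* A pass lowers $\lambda$, but not below $\ell_r$. Hence no entry ever joins $R$. Among the low entries only $r$ has its level changed, so $r$ remains highest in $R$ until it leaves $R$. It follows that only members of $V$ can become high in a pass.

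*Optimality.* At the start of each pass, $X(\{r\})$ is closed and contains no high entry. For the first pass after K2 this is Lemma 2(a). It carries over to the next pass: $X(\{r\})$ cannot grow, by Lemma 2(b), and it avoids the high members of $V$, by Lemma 2(a).

At the start of a pass let $\mu=m(S\cup\{r\})$ be the new threshold. The numbers $\alpha_i(\ell_i-\mu)$ have sum zero over $S\cup\{r\}$. They are nonnegative on $S$ and nonpositive on $R$. The entries of $X(\{r\})$ are obtained from $S\cup\{r\}$ by deleting members of $S$ and adding members of $R$. Therefore $\mu\ge m(X(\{r\}))\ge f^*$, by Lemma 1. As also $F\ge f^*$, we have $\lambda\ge f^*$ throughout, and the output is optimal.

*Count.* Let $q=|S\cup T|$ when $r$ is selected. Whenever $R\ne\emptyset$ we have $T\ne\emptyset$, because $m(A(s))=F\ge\lambda$. So $1\le q\le p-1$, and the first pass, if there is one, has $|V|\le q-1$.

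Suppose $r$ is still low after a pass. The mean level of $V\cup\{r\}$ is still $\lambda$, so some member of $V$ is high. Every entry outside $V$ either was already high or has level at most $\ell_r<\lambda$. Thus the next $V$ is a proper subset of the present one.

At most $q-1$ passes therefore have $V\ne\emptyset$, and treating $r$ takes at most $q$ flow problems. Since $q$ increases with each selection, the total is at most $1+\sum_{q=1}^{p-1}q=\frac12p(p-1)+1$. ∎

## 5. Example

Take entries $1,2,3$ with $\alpha_i=\frac13$ and $c_{si}=10$, so that $C=30$. The other arcs are $(1,2)$, $(2,3)$ and $(3,t)$, with capacities $3$, $4$ and $9$. One possible run of the Solution Procedure is:

| Flow problem | $\lambda$ | $(x_{s1},x_{s2},x_{s3})$ afterwards | $R$ afterwards | $X(R)$ | New $\lambda$ |
|---|---|---|---|---|---|
| 1 | 30 | (0, 0, 9) | {1, 2, 3} | {1, 2, 3} | 9 |
| 2 | 9 | (1, 3, 5) | {1} | {1, 2} | 6 |
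| 3 | 6 | (2, 2, 5) | ∅ | – | – |

The Construction Rule removes 3 units from the chain $s,3,t$ and leaves a feasible flow of value 6. Theorem 1 confirms this with $i=1$, $X=\{1,2\}$ and $c(X)/\alpha(X)=4/(2/3)=6$.

## Remark

The thresholds of the Solution Procedure are those of the Newton–Dinkelbach method. Indeed, suppose $R\ne\emptyset$ after step 3, and let $X=X(R)$. Every $Y\subseteq N-\{s,t\}$ satisfies

$$c(Y)-\lambda\alpha(Y)\ \ge\sum_{i\in Y\cap A(s)}\alpha_i(\ell_i-\lambda)\ \ge\ \sum_{i\in R}\alpha_i(\ell_i-\lambda)=c(X)-\lambda\alpha(X).$$

So $X\cup\{s\}$ defines a minimal cut for the source capacities $\alpha_i\lambda$. The usual analysis starts from this minimality and derives the nesting by uncrossing. The proof of Theorem 2 needs neither step, because the surplus of the high entries is left in place until the end, which keeps the boundary of $X$ saturated.
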